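# Probe Scheduling without a Common Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Probes that detect silent network failures are sent from many places. Memoryless probing needs no coordination among the senders, but it bounds detection times only in expectation. Deterministic probing gives hard guarantees. With one common clock, its maximum weighted detection time is known to be within a factor $\Theta(\log n)$ of the memoryless optimum in the worst case, where $n$ is the number of monitored elements.

We determine what happens when the tests are divided among $k$ controllers whose clocks have adversarial offsets and whose total probing rate is fixed. The worst-case gap to the memoryless optimum becomes

$$\Theta\!\left(\ln^2 n\cdot\frac{\ln(1+k/\ln n)}{\ln(1+k)}\right).$$

We give a tight bound for every bounded clock skew as well. The lower bounds hold for all deterministic timetables, and a randomized polynomial-time construction matches them. We also show that two unsynchronized controllers can already lose a factor $\Omega(\log n)$ against the best *centralized deterministic* schedule, and that no number of controllers loses asymptotically more. For the weighted sum of worst-case detection times, in contrast, the logarithmic guarantee of the R-Tree scheduler can be had with no coordination.

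## 1 Introduction

A silent failure is discovered only when a probe crosses the failed element. Cohen, Hassidim, Kaplan, Mansour, Raz and Tzur [1] model each probe path as a *test*, which is a subset of weighted elements, and ask how to spend a fixed probing rate. They offer two kinds of schedule. *Memoryless* schedules draw tests at random from a fixed distribution. *R-Tree* schedules are deterministic, and their maximum weighted detection time is $O(\log n+\log\ell)$ times the memoryless optimum, where each element lies in at most $\ell$ tests. The best possible factor in terms of $n$ is now known to be $\Theta(\log n)$ [3, 4].

These deterministic guarantees assume that all probes follow one sequence. The authors of [1] point out that this makes deterministic schedules harder to deploy when probes start at different hosts, but they do not quantify the difficulty. We ask how much of the guarantee any scheduler can keep.

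As an example, let $k$ controllers each own one test, and let all these tests contain an element $e$. If the controllers take turns, $e$ is probed at every step. If their clocks are shifted so that they all fire together, $e$ waits $k$ steps. Here the remedy is to give the whole budget to one controller. In general no controller sees every element, and the elements need different time scales. Each controller must then supply worst-case guarantees on its own, at many scales at once.

Our main result, Theorem 3.1, determines the cost up to a constant factor for every number of elements, number of controllers and clock skew. With arbitrary offsets, the gap to the memoryless optimum grows like $k\log n/\log k$ until $k$ reaches $\ln n$. It then grows logarithmically in $k$, and it levels off at $\Theta(\log^2 n)$ when $k$ reaches $\ln^2 n$. The hard instances have $\log\ell=O(\log n)$. Hence the R-Tree guarantee for this objective cannot be extended to an unbounded number of unsynchronized controllers, by any algorithm.

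Running a separate set cover for each time scale does not attain this bound for all $k$. We introduce *bundle-tree* schedules, in which a controller reuses the same random probes at many scales. The lower bound shows that no timetable reuses probes more efficiently, up to a constant factor.

We then compare with the centralized deterministic optimum of the same instance. For every $k\ge2$ the worst-case loss is $\Theta(\log n)$. In terms of the number $m$ of tests, it lies between $(1-1/k)(\ln(m/k)-1)$ and $1+\ln m$ when $k$ divides $m$.

Section 2 sets up the model. Sections 3 and 4 contain the two comparisons, and Section 5 describes the scheduler. Section 6 treats a SUM objective and Section 7 discusses related work. The longer proofs are in the appendices.

## 2 Model

An instance has $n$ elements with weights $p_e\in(0,1]$, where $\max_e p_e=1$, and $m$ tests $s_1,\dots,s_m$. Each element lies in at least one and at most $\ell$ tests. Each test is owned by one of $k$ *controllers*. For a distribution $q$ on the tests, let $Q_e=\sum_{i:e\in s_i}q_i$. The memoryless optimum of [1] is

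$$M=\min_q\max_e \frac{p_e}{Q_e}\ \ge 1 .$$

It is computed by a linear program. Attaining it requires no common clock, since each test can be sent as an independent Poisson process of rate $q_i$.

### 2.1 Distributed schedules

A *distributed schedule* gives each controller a fixed timetable. This is a locally finite multiset of probes, each consisting of a local time $t\in\mathbb R$ and a test owned by that controller. The *rate* is the upper limit, as $T\to\infty$, of $1/T$ times the total number of probes with local time in $[0,T)$. The budget is rate at most $1$.

Timetables may be aperiodic and may contain bursts. A schedule is *paced* if each controller sends at evenly spaced times.

Under *skew* $\delta\in[0,\infty]$, an adversary chooses real offsets $0\le\theta_c\le\delta$. A probe of controller $c$ with local time $t$ is then sent at real time $t+\theta_c$.

### 2.2 Objectives

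Let $\mathrm{gap}_\delta(e)$ be the supremum, over offsets, of the length of a real-time interval in which no probe contains $e$. The *cost* of a schedule is $\max_e p_e\,\mathrm{gap}_\delta(e)$, and $\mathrm{opt}_\delta$ is the infimum of the cost within the budget.

A *centralized* schedule sends one probe at each integer time and has skew $0$. Its cost is the objective $\mathsf M_e\mathsf M_t$ of [1], with the detecting probe counted. We write $\mathrm{opt}_D$ for the centralized optimum.

Two observations are used throughout.

- Suppose each controller has a local interval of length $w$ in which it does not probe $e$, and these intervals start within $\delta$ of each other. The adversary can align them, so $\mathrm{gap}_\delta(e)\ge w$.
- If one controller alone probes $e$ at least once every $w$ time units, then $\mathrm{gap}_\infty(e)\le w$.

We also use two known results.

**Lemma 2.1** ([3]; [4, Theorem 5.4]). *A cyclic centralized schedule of cost $O(\log n)\cdot M$ can be computed in polynomial time.*

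**Lemma 2.2** (tree schedules, [5]; [1, Section 5.1]). *For every distribution $f$ on finitely many items, there is a cyclic sequence in which consecutive occurrences of item $i$ are at most $2/f_i$ positions apart.*

## 3 Memoryless versus distributed scheduling

We measure skew in units of $M$. Let $G(n,k,\Delta)$ be the supremum of $\mathrm{opt}_{\Delta M}/M$ over instances with at most $n$ elements and at most $k$ controllers. This is the distributed form of the *D2M gap* of [1]. Put

$$N=\ln n,\qquad \kappa=\frac kN,\qquad L=\ln\bigl(3+\min\{n,\Delta/N\}\bigr),\qquad F=N\cdot\frac{L\ln(1+\kappa)}{\ln(1+L\kappa)} .$$

Informally, $L$ counts the time scales that the skew can disturb.

**Theorem 3.1.** *For all $n\ge3$, $k\ge1$ and $\Delta\in[0,\infty]$, we have $G(n,k,\Delta)=\Theta(F)$, with absolute constants.*

The upper bound is Theorem 5.1 and the lower bound is Lemma 3.2. Both use the following elementary estimates: $N\le F\le NL$, and

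$$F=\begin{cases}\Theta\bigl(kL/\ln(1+L\kappa)\bigr)&\kappa\le1,\\ \Theta\bigl(NL\ln(1+\kappa)/\ln(1+L)\bigr)&1\le\kappa\le L,\\ \Theta(NL)&\kappa\ge L.\end{cases}\tag{1}$$

**Lemma 3.2.** *There is an instance with at most $n$ elements, at most $k$ controllers and $n^{O(1)}$ tests on which $\mathrm{opt}_{\Delta M}=\Omega(F)\cdot M$.*

The instance is random. Each element has a time scale, is visible to a random subset of the controllers, and lies in a random subset of their tests. We show that for every schedule there is a scale at which most controllers have a fair chance of missing such an element in some window. With enough elements, one of them is missed by every controller, and the adversary aligns those windows. The proof is in Appendix B.

### Summary of relations

For $\Delta=\infty$ we have $L=\Theta(N)$, which gives the formula in the abstract. Its regimes are as follows.

| Controllers | Gap under arbitrary offsets |
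|---|---|
| $k=1$ (known [3, 4]) | $\Theta(\log n)$ |
| $2\le k\le\ln n$ | $\Theta(k\log n/\log k)$ |
| $\ln n\le k\le\ln^2 n$ | $\Theta(\log^2 n\cdot\log(2k/\ln n)/\log\log n)$ |
| $k\ge\ln^2 n$ | $\Theta(\log^2 n)$ |

A skew of $O(\log n)\cdot M$ leaves the gap at $\Theta(\log n)$ for every $k$. A skew of $n^{\Omega(1)}M$ is as harmful, up to a constant factor, as having no common clock.

## 4 Centralized versus distributed scheduling

By Theorem 3.1, two controllers have the same worst-case gap as one. On individual instances, however, the second controller can be very costly.

**Theorem 4.1.**

1. *Every instance has $\mathrm{opt}_\infty\le(1+\ln\min\{n,m\})\,\mathrm{opt}_D$.*
2. *If $k\ge2$ divides $m$, some instance with $k$ controllers and $m$ tests has $\mathrm{opt}_\infty\ge(1-1/k)(\ln(m/k)-1)\,\mathrm{opt}_D$.*
3. *For every large $n$, some instance with two controllers and at most $n$ elements has $\mathrm{opt}_\infty=\Omega(\log n)\,\mathrm{opt}_D$.*

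*Proof.* **Part 1.** Take a centralized schedule of cost $Z$. List its tests in order of first appearance, omitting those that cover no new element. The list has length $t\le\min\{n,m\}$. Send its $i$-th test with period $i(1+\ln t)$, so that the rate is at most $1$. If $e$ is first covered by the $i$-th test, then $i\le Z/p_e$, which gives the bound.

**Part 2.** Number the tests by $\mathbb Z_m$ and give test $i$ to controller $i\bmod k$. For every nonempty $S\subseteq\mathbb Z_m$, create an element that lies exactly in the tests of $S$. Its weight is $1/\gamma(S)$, where $\gamma(S)$ is the largest cyclic distance between consecutive members of $S$. Round robin shows that $\mathrm{opt}_D\le1$.

Consider a distributed schedule of cost $Z$, and let $T\le mZ$. Each controller independently picks a local window of length $T$, starting uniformly in $[0,H)$. Test $i$ appears in its owner's window with probability

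$$x_i\le\min\{1,a_iT\},\qquad\text{where }\sum_i a_i\le1+o(1)\text{ as }H\to\infty. \tag{2}$$

Here $a_i$ is $1/H$ times the number of probes of $i$ in $[0,H+mZ)$.

Let $Y$ be the set of tests that appear. If $Y\neq\mathbb Z_m$, aligning the windows leaves the element $\mathbb Z_m\setminus Y$ unprobed for time $T$. Thus $Y$ contains at least $T/Z-1$ consecutive tests. In all cases, at least $T/Z-k$ indices $i$ satisfy $\{i,\dots,i+k-1\}\subseteq Y$.

These $k$ tests have distinct owners. Independence and the AM–GM inequality therefore give

$$\frac TZ-k\le\sum_i x_ix_{i+1}\cdots x_{i+k-1}\le\sum_i\min\{1,a_iT\}^k .$$

Integrate against $dT/T^2$ over $[kZ,mZ]$. The left side gives at least $(\ln(m/k)-1)/Z$. The right side gives at most $(1+o(1))k/(k-1)$, because $\int_0^\infty\min\{1,aT\}^kT^{-2}\,dT=ak/(k-1)$. Letting $H\to\infty$ proves the claim.

**Part 3.** Take $2^J$ positions, each holding one test of each controller, so that $m=2^{J+1}$. For $0\le j<J$, divide the positions into consecutive blocks of size $2^j$. A random element of scale $j$ has weight $2^{-j}$ and lies in one uniformly chosen test from each block, independently across blocks. Round robin has cost at most $4$ on all such elements.

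Let $Z=J/32$. Call a position *full* in a set $Y$ of tests if $Y$ contains both of its tests. Call $Y$ *$j$-sparse* if $|Y|\le4Z2^j$ and at most $2^{j-1}$ positions are full.

A $j$-sparse set contains at most $3/4$ of the tests of any block. Since $1-x\ge\exp(-2x)$ on $[0,3/4]$, a random element of scale $j$ avoids it with probability at least $\exp(-4Z)\ge m^{-1/2}$. Draw $m^2$ elements of each scale. A union bound over the at most $J2^m$ pairs $(j,Y)$ shows that, for large $J$, we can fix the draw so that every $j$-sparse set is avoided by an element of scale $j$.

Given a schedule, choose windows of length $Z2^j$ as in (2), with $H$ so large that $\sum a_i\le2$. Let $\Phi_j$ be the expected number of full positions. Then

$$\sum_{j<J}2^{-j}\Phi_j\le\frac12\sum_i\sum_{j<J}2^{-j}\min\{1,a_iZ2^j\}^2\le2Z\sum_i a_i\le \frac J8 .$$

So some $j$ has $\Phi_j\le2^j/8$. At that scale also $\mathbb E|Y|\le2Z2^j$. By Markov's inequality, $Y$ is $j$-sparse with probability at least $1/4$. Aligning such a pair of windows gives cost at least $Z$. There are $Jm^2$ elements, so we may take $J=\Theta(\log n)$. ∎

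## 5 Bundle-tree schedules

**Theorem 5.1.** *A schedule of cost $O(F)\cdot M$ under skew $\Delta M$ can be constructed in randomized polynomial time. For $\Delta=\infty$ it is paced.*

Randomness is used only in the construction, and the resulting timetables are fixed. We describe the sequence of a single controller here. Appendix A analyzes it and chooses the rates of the controllers.

Let $\mu$ be a distribution on the controller's tests, and let $J,D,\varphi$ be positive integers. Define

$$R=\frac{J}{\ln(1+J/\varphi)}\ge\varphi,\qquad U=\lceil R\rceil .$$

For an integer $u\ge0$, let $d(u)$ be the largest number of the form $\varphi2^z$, with $z\ge0$ an integer, that is at most $\varphi+u$. Thus $d(u)>(\varphi+u)/2$ and $d(u+1)\in\{d(u),2d(u)\}$.

For $j=0,\dots,J$, draw a list $\Lambda_j$ of $\varphi D2^j$ independent samples from $\mu$. Take a complete binary tree with its root at level $J$ and its leaves at level $0$. Each node receives a list, called its *bundle*, together with an *age*.

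A *fresh* node at level $j$ receives a copy of $\Lambda_j$ with age $0$. The root is fresh. A node whose bundle has age $u$ applies the first of these rules that fits.

1. If the node is a leaf or $u+1=U$, it *retires* the bundle. Its children, if any, are fresh.
2. If $d(u+1)=2d(u)$, the left child receives the whole bundle with age $u+1$. The right child is fresh.
3. Otherwise, the two children receive the two halves of the bundle, with age $u+1$.

By induction, a bundle of age $u$ at level $j$ has length $d(u)D2^j$.

The cyclic sequence has $\lceil8R\rceil D$ slots for each leaf, in left-to-right order, and a node owns the slots of its leaves. Working upward from the leaves, place each retired bundle in free slots of the node that retired it. Fill unused slots arbitrarily.

An older bundle comes in more versions, so an element has more chances to miss one. Rule 2 compensates by making older bundles longer than fresh bundles of the same level.

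**Lemma 5.2.** *The placement always succeeds. Let $S$ be a set of tests, let $0\le j\le J$, and suppose that $y=D2^j\mu(S)\ge4$. With probability at least $1-\exp(-y\varphi/4)$, members of $S$ recur in the cyclic sequence at distances of at most $18RD2^j$.*

## 6 Extension to a SUM objective

The strongest SUM objective of [1] is $\mathsf E_e\mathsf M_t$. Its distributed form is $\sum_e p_e\,\mathrm{gap}_\infty(e)$. R-Tree schedules achieve $O(\log\ell)$ times the memoryless optimum with a common clock [1, Theorem 5.1]. The same guarantee holds without one.

**Theorem 6.1.** *For every assignment of tests to controllers and every distribution $q$ with all $Q_e>0$, some distributed schedule satisfies*

$$\sum_e p_e\,\mathrm{gap}_\infty(e)\le4(2+\ln\ell)\sum_e\frac{p_e}{Q_e}.$$

*Proof.* Let the $X_i$ be independent exponential variables of mean $1$. Send each test with $q_i>0$ periodically, with period $\max\{X_i,1/\ell\}/q_i$. The expected total rate is $\mathbb E[1/\max\{X_1,1/\ell\}]\le2+\ln\ell$.

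The tests that contain $e$ and have $q_i\ge Q_e/(2\ell)$ carry mass at least $Q_e/2$. Each of them has period at most $X_i/q_i+2/Q_e$. The minimum of $X_i/q_i$ over these tests is exponential with mean at most $2/Q_e$. Hence $\mathbb E\,\mathrm{gap}_\infty(e)\le4/Q_e$.

For some outcome, the rate and the objective, each divided by its expectation, sum to at most $2$. Their product is then at most the product of the expectations. Rescale time to make the rate $1$. ∎

## 7 Related work

The objectives, the memoryless benchmark and the question of distributed deployment come from [1]. Cohen, Kaplan and Mansour [2] showed that the ratio between continuous and one-time testing optima is $\Theta(\log n)$ in the worst case. The harmonic periods in Theorem 4.1(1) follow the idea of that comparison.

Cicerone et al. [3] studied the centralized MAX problem as the *fair hitting sequence* problem. They obtained $O(\log n)$ by random sampling and $O(\log^2 n)$ by using one cover per priority class. The latter method is our Case 3 in Appendix A, and Theorem 3.1 shows that it is optimal relative to $M$ for many unsynchronized controllers. Mendoza-Cadena, Merino, Nielsen and Schewior [4] made the $O(\log n)$ bound deterministic and gave matching examples. All these works schedule a single sequence. We know of no earlier bounds for subset tests under clock offsets.

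Lack of coordination has been studied for other tasks, including parallel search [6] and asynchronous wakeup [7]. Averaging over shifts, as in Theorem 4.1, is standard in the latter area.

Three further ideas are borrowed. Summing the usefulness of one action over many scales goes back at least to the radio broadcast lower bound of Alon, Bar-Noy, Linial and Peleg [8], and it also appears in group testing [9]. Lemma B.1 is a second-moment computation of the kind used for spread set families [10]. The heavy-tailed rates in Theorem 6.1 and Appendix A are in the spirit of precision sampling [11].

## Conclusion

For maximum weighted detection time, we determined up to constant factors how the gap between deterministic and memoryless probing depends on the number of controllers and their clock skew. Without a common clock, the centralized $\Theta(\log n)$ gap can grow to $\Theta(\log^2 n)$. These are bounds on what schedules can achieve, and they use no complexity assumption. We leave open the best polynomial-time approximation ratio for $\mathrm{opt}_\infty$ itself, and the leading constant in Theorem 4.1(2) for fixed $k$.

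## Appendix A. Analysis of bundle-tree schedules

### A.1 Proof of Lemma 5.2

**Placement.** Fix a node $v$ at level $j$. It suffices to show that at most $8RD2^j$ entries are retired in its subtree. Each such entry comes from the bundle of $v$ or from a fresh node strictly below $v$. The bundle of $v$ has length at most $(\varphi+U-1)D2^j\le2RD2^j$.

Walk down from $v$, choosing children uniformly at random. For $0\le i<j$, let $\pi_i$ be the probability that the walk is at a fresh node at level $i$. The fresh bundles strictly below $v$ have total length $\varphi D2^j\sum_i\pi_i$.

To bound this sum, continue the rules for ages for $U$ more levels below the leaves. Suppose the walk meets a fresh bundle. It still holds part of that bundle $u<U$ levels later with probability $\varphi/d(u)$, since each use of Rule 2 loses it with probability $1/2$. At each level the walk holds just one bundle, and at most $J+U$ levels are involved. Therefore

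$$J+U\ \ge\ \sum_i\pi_i\sum_{u<U}\frac{\varphi}{d(u)}\ \ge\ \varphi\ln(1+U/\varphi)\sum_i\pi_i .$$

The inequality $x/\ln(1+x)\ge\sqrt{1+x}$, with $x=J/\varphi$, gives $\ln(1+U/\varphi)\ge\frac12\ln(1+J/\varphi)$. Also $\ln(1+U/\varphi)\ge\ln2$ and $U\le2R$. Hence $\varphi\sum_i\pi_i\le2R+3R$. The total is at most $7RD2^j$, so the placement succeeds.

**Recurrence.** A bundle of age $u$ at level $j$ is a block in a fixed partition of $\Lambda_{j+u}$ into at most $2^u$ blocks. Each block consists of $d(u)D2^j$ independent samples. So the probability that some level-$j$ bundle avoids $S$ is at most

$$\sum_{u\ge0}2^u\exp\bigl(-y(\varphi+u)/2\bigr)\le2\exp(-y\varphi/2)\le\exp(-y\varphi/4),$$

where both steps use $y\ge4$.

Every entry of a node's bundle is retired in its subtree, and so it occupies one of the node's slots. Outside the bad event, the slots of every level-$j$ node therefore contain a member of $S$. Each such node owns at most $9RD2^j$ consecutive slots, which proves the claim. ∎

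### A.2 Proof of Theorem 5.1

Call $e$ *slow* if $p_e\le N/\Delta$, and *fast* otherwise. Let the controllers follow the schedule of Lemma 2.1 by their local clocks. The skew adds at most $\Delta M$ to any gap, so slow elements have cost $O(N)M$.

We now build a paced schedule that has cost $O(F)M$ on the fast elements under all offsets. Running both schedules at half speed then proves the theorem. For $\Delta=\infty$ there are no slow elements, and the second schedule alone suffices.

**Deadlines.** Choose one test for each element, and let $q^0$ be the uniform distribution on these choices, counted with multiplicity. This distribution shows that $M\le n$. Let $q$ be the average of $q^0$ and an optimal memoryless distribution.

Put $\tau_0=2M$ and $J=\lceil L/\ln2\rceil$, so that $L\le J\le3L$. For fast $e$, round $2M\min\{1/p_e,n\}$ up to a number $\tau_e$ of the form $\tau_02^j$. Then

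$$0\le j\le J,\qquad Q_e\ge1/\tau_e,\qquad \tau_e\le4M/p_e .$$

Say that a controller *serves* $e$ if it alone probes $e$ at least once every $18\tau_e$ time units. It suffices to serve all fast elements at total rate $O(F)$, because we can then slow the schedule down to rate $1$.

**One controller.** Let $q^c$ be the mass of the tests of controller $c$. If $q^c=0$, the controller stays idle. Let $\alpha_{e,c}$ be $\tau_e$ times the mass of its tests that contain $e$. Then $\sum_c\alpha_{e,c}\ge1$. Call $c$ *relevant* to $e$ if $\alpha_{e,c}\ge1/(2k)$. The relevant controllers have total $\alpha_{e,c}$ at least $1/2$.

Given $\varphi$ and a multiplier $\beta_c$, put $\omega_c=\beta_cq^c$ and $D=\max\{1,\lfloor\omega_c\tau_0\rfloor\}$. Controller $c$ builds a bundle-tree sequence from $q$ conditioned on its own tests, and sends it evenly at rate $R\omega_c$. We claim that

$$\beta_c\alpha_{e,c}\ge8\quad\Longrightarrow\quad\Pr[c\text{ does not serve }e]\le\exp(-\varphi\beta_c\alpha_{e,c}/8).\tag{3}$$

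Indeed, the premise gives $\omega_c\tau_e\ge8$, and so $D\le\omega_c\tau_e<D2^{J+1}$. Choose $0\le j\le J$ with $\omega_c\tau_e/2<D2^j\le\omega_c\tau_e$. Lemma 5.2 applies to the tests of $c$ that contain $e$, with $y\ge\beta_c\alpha_{e,c}/2\ge4$. A distance of $18RD2^j$ slots takes time at most $18\tau_e$. This proves (3).

All controllers make their random choices independently.

**Case 1: $\kappa\le1$.** Take $\varphi=\lceil N/k\rceil$ and $\beta_c=32k$. Then (3) applies to every relevant controller. So $e$ is unserved with probability at most $\exp(-2k\varphi)\le n^{-2}$. The total rate is $32kR=O(kL/\ln(1+L\kappa))$, which is $O(F)$ by (1).

**Case 2: $1<\kappa\le L$.** Take $\varphi=1$ and $\beta_c=64\min\{k,N/\xi_c\}$, where $\xi_c$ is uniform in $(0,1]$. Consider a relevant controller and write $\alpha=\alpha_{e,c}$.

- If $8N\alpha\ge1$, we use $\beta_c\ge64N$. By (3), the controller fails to serve $e$ with probability at most $\exp(-8N\alpha)$.
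- If $8N\alpha<1$, the premise of (3) holds with probability $8N\alpha$. The controller then fails with probability at most $1-8N\alpha(1-\exp(-1))\le\exp(-5N\alpha)$.

Thus $e$ is unserved with probability at most $\exp(-5N/2)\le n^{-2}$. The expected total rate is $64RN(1+\ln\kappa)$, which is $O(F)$ by (1).

**Case 3: $\kappa>L$.** For each $0\le j\le J$, draw $\lceil2N\tau_02^j\rceil$ tests from $q$, and give each drawn copy the frequency $1/(\tau_02^j)$. An element is missed by the tests drawn for its own scale with probability at most $n^{-2}$. The frequencies sum to $O(NJ)=O(F)$.

Each controller normalizes the frequencies of its copies and applies Lemma 2.2. It sends the resulting sequence at a rate equal to their sum. A copy drawn for scale $j$ then recurs within time $2\tau_02^j$.

In every case, the union bound and Markov's inequality show that, with probability at least $1/3$, all fast elements are served and the rate is at most three times its expectation. All sequences have polynomial length. We can therefore check both conditions and repeat on failure. ∎

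## Appendix B. Deferred proofs

### B.1 Missing one window

For $\varphi\ge1$, let $\psi(x)=x/(\varphi+\ln(1/x))$ on $(0,1]$, and let $\psi(0)=0$. This function is increasing.

**Lemma B.1.** *Consider a finite nonempty list of finite sets of tests, and let $x_i$ be the fraction of these sets that contain test $i$. Let $S$ contain each test independently with probability $1-\exp(-\rho)$. If $\rho\sum_i\psi(x_i)\le1/4$, then*

$$\Pr[S\text{ is disjoint from some listed set}]\ \ge\ \Bigl(1+4\rho\exp(\varphi/2)\sum_ix_i^{3/2}\Bigr)^{-1}.$$

*Proof.* Call a listed set $W$ *light* if $\rho\sum_{i\in W}1/(\varphi+\ln(1/x_i))\le1/2$. The average of this quantity over the list is at most $1/4$, so at least half of the sets are light.

Let $W$ and $W'$ be independent uniformly chosen light sets, and define

$$X=\mathbb E_W\bigl[\exp(\rho|W|)\,\mathbf 1\{W\cap S=\emptyset\}\bigr].$$

Then $\mathbb E_SX=1$ and $\mathbb E_SX^2=\mathbb E_{W,W'}\exp(\rho|W\cap W'|)$.

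List $W$ as $i_1,i_2,\dots$ in order of nonincreasing $x_i$. Lightness gives $\rho t\le\frac12(\varphi+\ln(1/x_{i_t}))$ for every $t$. The $r$-th member of $W\cap W'$ in this order has index $t\ge r$. Telescoping therefore gives

$$\exp(\rho|W\cap W'|)-1\le\sum_{t:\,i_t\in W'}\rho\exp(\rho t)\le\rho\exp(\varphi/2)\sum_{i\in W\cap W'}x_i^{-1/2}.$$

Since $\Pr[i\in W\cap W']\le(2x_i)^2$, the lemma follows from $\Pr[X>0]\ge1/\mathbb EX^2$. ∎

### B.2 Proof of Lemma 3.2

**Small parameters.** If $k=1$ or $L$ is below a sufficiently large absolute constant, then $F=O(N)$, and the standard set cover example suffices. Let $d=\lfloor\log_2n\rfloor$. The elements are the nonzero vectors of $\mathbb F_2^d$, with weight $1$. For each vector $a$ there is a test $\{e:\langle a,e\rangle=1\}$. Then $M\le2$. Every cover uses at least $d$ tests, so any schedule of rate at most $1$ has cost at least $d$.

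From now on $k\ge2$ and $L$ is large, which makes $n$ large as well.

**Parameters.** Let $J=\lfloor L/10\rfloor$ and $\nu=2\lfloor N/40\rfloor$. Let $\lambda$ be the largest even integer that is at most $\min\{k,\nu\}$. Let $B$ be the largest power of two that is at most $\max\{1,\min\{k/\nu,L\}\}$. Put

$$K=\lambda B\le k,\qquad\varphi=\nu/\lambda\ge1,\qquad C=10^{-4}J\min\Bigl\{\nu,\ \frac{\lambda(1+\log_2B)}{\ln(1+J/\varphi)}\Bigr\}.$$

If $k<\nu$, then $B=1$, $\lambda=\Theta(k)$ and $J/\varphi=\Theta(L\kappa)$. If $k\ge\nu$, then $\lambda=\nu$, $\varphi=1$ and $B=\Theta(\min\{\kappa,L\})$. In both cases $K(\varphi-1)\le\nu$, and (1) gives $C=\Omega(F)$.

Let $H=CB2^{J-1}$. Since $C\le NL$, $B\le L$ and $L$ is large,

$$H\le NL^2\exp(L/10)\le N(\exp(L)-3)\le\Delta.\tag{4}$$

The first of these bounds also gives $H\le n^{0.1+o(1)}$.

**The instance.** There are $K$ controllers, each owning $n$ tests. An element has a *type* $(j,b)$, where $0\le j<J$ and $b\in\{1,2,4,\dots,B\}$. A random element of this type has weight $2^{-j}$ and is generated as follows.

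1. Choose a uniformly random set of $K/(2b)$ *visible* controllers.
2. Put the element in each test of a visible controller independently, with probability $1-\exp(-\rho)$, where $\rho=b2^{-j}/B\le1$.

Draw $\lceil\sqrt n\rceil$ independent elements of each type. This gives fewer than $n$ elements in total.

We have $\rho n\ge n^{0.8}$ and $1-\exp(-\rho)\ge\rho/2$. By Chernoff bounds, with probability $1-o(1)$ every element lies in at least $\rho n/4$ tests of each of its visible controllers. The uniform distribution then has $Q_e\ge\rho/(8b)=2^{-j}/(8B)$, so

$$1\le M\le8B.\tag{5}$$

**Records.** Every schedule within the budget has a local interval of length $H$, the same for all controllers, that contains at most $2H$ probes. For each $j$, divide this interval into *$j$-windows* of length $CB2^j$.

The *record* of the schedule lists these probes, giving for each its test and its $0$-window. There are at most $(Kn2^J+1)^{2H}=\exp(n^{0.1+o(1)})$ possible records.

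An element of type $(j,b)$ *escapes* a record if every controller has a $j$-window in which it does not probe the element. By (4) and (5), the skew $\Delta M$ allows the adversary to align these windows. The schedule then has cost at least $CB\ge CM/8$.

**Claim.** *For every record there is a type whose random element escapes it with probability at least $n^{-1/10}$.*

Given the claim, the probability that no drawn element escapes a fixed record is at most $\exp(-n^{0.4})$. A union bound over records gives an instance that satisfies (5) and in which every record has an escaping element. This proves the lemma, so it remains to prove the claim.

**Choosing the scale.** Fix a record. Let $x_{ij}$ be the fraction of $j$-windows in which test $i$ is probed. Let $a_i$ be $CB/H$ times the number of probes of $i$. Then

$$x_{ij}\le\min\{1,a_i2^j\},\qquad\sum_ia_i\le2CB .$$

With sums taken over the tests of controller $c$, define

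$$g_c(j)=\frac{2^{-j}}B\sum_i\psi(x_{ij}),\qquad h_c(j)=\frac{2^{-j}}B\sum_ix_{ij}^{3/2}.$$

For any $a>0$, splitting the scales according to whether $a2^j\ge1$ gives

$$\sum_{j<J}2^{-j}\min\{1,a2^j\}^{3/2}\le2a+a\sum_{u\ge0}2^{-u/2}\le6a,$$

$$\sum_{j<J}2^{-j}\psi(\min\{1,a2^j\})\le\frac{2a}\varphi+\sum_{u<J}\frac a{\varphi+u\ln2}\le6a\ln(1+J/\varphi).$$

The last step bounds the sum by an integral and uses $1/\varphi\le\ln(1+1/\varphi)/\ln2$. Summing over tests, we obtain

$$\sum_{j,c}h_c(j)\le12C,\qquad \sum_{j,c}g_c(j)\le12C\ln(1+J/\varphi).$$

Some scale $j$ has both $\sum_ch_c(j)$ and $\sum_cg_c(j)$ at most three times their averages over scales. Fix this $j$ and drop it from the notation. By the choice of $C$,

$$7\sum_ch_c\le\nu,\qquad8\sum_cg_c\le\frac\lambda4(1+\log_2B).\tag{6}$$

**Choosing $b$.** Call controller $c$ *strong for $b$* if $bg_c>1/4$, and *weak* otherwise. Let $n_b$ be the number of strong controllers. For a fixed $c$, the sum of $1/b$ over the values of $b$ for which $c$ is strong is at most $8g_c$. Hence $\sum_bn_b/b\le8\sum_cg_c$.

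There are $1+\log_2B$ values of $b$. By (6), one of them has $n_b\le\lambda b/4\le K/4$. Fix it.

**The escape probability.** The $K/(2b)$ visible controllers are all weak with probability at least

$$(1-2n_b/K)^{K/(2b)}\ge\exp(-2n_b/b)\ge\exp(-\lambda/2).$$

Conditioned on this event, each weak controller is visible with probability at most $1/b$.

Lemma B.1 applies to the $j$-windows of a visible weak controller $c$, because $\rho\sum_i\psi(x_{ij})=bg_c\le1/4$. So $c$ misses the element in some $j$-window with probability at least

$$\bigl(1+4\exp(\varphi/2)\,bh_c\bigr)^{-1}\ge\exp\bigl(-(\varphi-1)/2-7bh_c\bigr).$$

Given the visible set, these events are independent across controllers. Invisible controllers never probe the element. Jensen's inequality over the choice of the visible set, together with (6), shows that the element escapes with probability at least

$$\exp\Bigl(-\frac\lambda2-\frac{K(\varphi-1)}{2b}-7\sum_ch_c\Bigr)\ge\exp(-2\nu)\ge n^{-1/10}.$$

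This proves the claim and Lemma 3.2. ∎
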